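# On a Short Proof of the Regret Bound for Online Stochastic Optimization with Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the regret bound of Cao, Zhang, and Poor for projected stochastic gradient descent under time-varying distributions. The usual proofs track the squared distance to the moving optimum. They then either rearrange the resulting sum by parts or lose a factor of two in the drift term. Here, one term of the squared distance is replaced by a constant. A single expansion of the modified quantity produces three terms, one for each assumption, and the theorem follows by summation. The argument yields the constant $2R^2$ in place of the original $5R^2/2$, and an example attains the resulting bound with equality.**

***Index Terms*— Stochastic optimization, time-varying distributions, dynamic regret, potential function**

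## I. Introduction

Many learning and signal processing tasks require minimizing an expected cost from samples that arrive one at a time. When the distribution of the samples changes, the minimizer moves, and an algorithm is judged by how well it follows. Cao, Zhang, and Poor [1, Theorem 1] proved that projected stochastic gradient descent (SGD) with step size $\sqrt{\Delta(T)/T}$ satisfies

$$\mathrm{Reg}(T)\le \frac{5R^2}{2}\sqrt{\frac{T}{\Delta(T)}}+\Big(R+\frac H2\Big)\sqrt{T\Delta(T)}. \tag{1}$$

Here $\Delta(T)$ is the drift of the optimal points, $R$ bounds the norm of admissible points, and $H$ bounds the second moment of the gradients.

For a fixed optimum $\boldsymbol u$, such a bound follows by telescoping the squared distance

$$\|\boldsymbol x\|^2-2\boldsymbol x^{\mathsf T}\boldsymbol u+\|\boldsymbol u\|^2 .$$

When $\boldsymbol u$ moves, the term $\|\boldsymbol u\|^2$ causes extra work, although it plays no role in the gradient step. We replace it by $R^2$. The resulting quantity still lies in $[0,4R^2]$ and reacts to the algorithm exactly as before. It is also affine in $\boldsymbol u$, so a move of the optimum adds just one inner product to the fixed-optimum calculation.

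### A. Related Work

Bounds against moving comparators for projected updates go back to Herbster and Warmuth [2] and, for general convex costs, to Zinkevich [3, Theorem 2]. A version for mirror descent is given in [4, Theorem 14.2]. Two proofs are in common use for gradient descent.

The first sums the one-step inequality for the squared distance and then rearranges the sum by parts. This is the route of [1] and [3], and a compact account is given by Zhang, Lu, and Zhou [5, Section 4.1]. The second factors a difference of squares and applies the triangle inequality, as in Hazan's book [6, Theorem 10.1]. Under the assumptions of [1], it gives $2R+H/2$ where (1) has $R+H/2$. It therefore establishes the order of the regret, but not (1).

Our proof is a potential-function argument in the style surveyed by Bansal and Gupta [7]. The idea of deleting the comparator's own term from a Bregman divergence is not new. Bubeck, Cohen, Lee, Lee, and Mądry [8, Section 2.1] use it for continuous-time mirror descent in the $k$-server problem, and our potential is the Euclidean case of theirs plus $R^2$. The contribution of this paper is the observation that this potential, evaluated at the previous optimum, removes the rearrangement stage from the proof of (1) with no loss in the constants.

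Section II states the problem and proves the bound. Section III shows that the bound is attained, and Section IV concludes.

## II. Regret of Projected SGD with Time-Varying Distributions

This section recalls the setting of [1], with the same three assumptions, and then gives the proof. All norms are Euclidean.

### A. Problem Formulation

Let $f(\boldsymbol x,\boldsymbol\theta)$ be a cost that is differentiable in the control variable $\boldsymbol x\in\mathbb R^n$, and let $\mathcal X\subset\mathbb R^n$ be the admissible set. The problem at time $t$ is

$$\underset{\boldsymbol x\in\mathcal X}{\text{minimize}}\quad F_t(\boldsymbol x):=\mathbb E_{\boldsymbol\theta\sim\mathcal P_t}[f(\boldsymbol x,\boldsymbol\theta)], \tag{2}$$

where $\mathcal P_t$ is an unknown distribution and $F_t$ is finite on $\mathcal X$. We fix a deterministic solution $\boldsymbol x_t^*$ of (2) for each $t$. The learner commits to $\boldsymbol x_t$ and then observes a sample $\boldsymbol\theta_t\sim\mathcal P_t$, which is independent of the earlier samples.

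### B. Algorithm and Performance Metric

*Assumption 1:* The set $\mathcal X$ is a closed convex subset of the ball $\{\boldsymbol x:\|\boldsymbol x\|\le R\}$.

Let $\Pi_{\mathcal X}(\boldsymbol y)$ be the point of $\mathcal X$ nearest to $\boldsymbol y$. Starting from any $\boldsymbol x_1\in\mathcal X$, projected SGD with step size $\eta>0$ computes

$$\boldsymbol x_{t+1}=\Pi_{\mathcal X}(\boldsymbol x_t-\eta\boldsymbol g_t),\qquad \boldsymbol g_t:=\nabla_{\boldsymbol x}f(\boldsymbol x_t,\boldsymbol\theta_t). \tag{3}$$

Its regret over $T$ time slots is

$$\mathrm{Reg}(T):=\sum_{t=1}^T\mathbb E\big[F_t(\boldsymbol x_t)-F_t(\boldsymbol x_t^*)\big]. \tag{4}$$

Each expectation is well defined because its argument is nonnegative.

### C. Performance Analysis

*Assumption 2:* Each function $f(\cdot,\boldsymbol\theta)$ is convex.

*Assumption 3:* $\mathbb E_{\boldsymbol\theta\sim\mathcal P_t}\big[\|\nabla_{\boldsymbol x}f(\boldsymbol x,\boldsymbol\theta)\|^2\big]\le H$ for all $\boldsymbol x\in\mathcal X$ and all $t$.

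*Definition 1:* The *drift* is $\Delta(T):=\sum_{t=2}^T\|\boldsymbol x_{t-1}^*-\boldsymbol x_t^*\|$.

Like the earlier proofs, ours uses the textbook fact that projection does not increase the distance to points of $\mathcal X$. We prove it so that the argument depends on no cited result.

*Lemma 1:* If $\boldsymbol p=\Pi_{\mathcal X}(\boldsymbol y)$ and $\boldsymbol u\in\mathcal X$, then $\|\boldsymbol p\|^2-2\boldsymbol p^{\mathsf T}\boldsymbol u\le\|\boldsymbol y\|^2-2\boldsymbol y^{\mathsf T}\boldsymbol u$.

*Proof:* Write $\|\boldsymbol p+s(\boldsymbol u-\boldsymbol p)-\boldsymbol y\|^2=a+bs+cs^2$, where $a\ge0$. Since $\mathcal X$ is convex, the minimum over $s\in[0,1]$ is at $s=0$, so $b\ge0$. Hence $\|\boldsymbol u-\boldsymbol p\|^2=c\le a+b+c=\|\boldsymbol u-\boldsymbol y\|^2$. Subtract $\|\boldsymbol u\|^2$. ■

The main theorem is as follows. It contains (1), since $2R^2\le 5R^2/2$.

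*Theorem 1:* Under Assumptions 1, 2, 3, for every $\eta>0$,

$$\mathrm{Reg}(T)\le\frac{2R^2+R\Delta(T)}{\eta}+\frac{\eta HT}{2}. \tag{5}$$

In particular, for $\eta=\sqrt{\Delta(T)/T}>0$,

$$\mathrm{Reg}(T)\le 2R^2\sqrt{\frac{T}{\Delta(T)}}+\Big(R+\frac H2\Big)\sqrt{T\Delta(T)}. \tag{6}$$

*Proof:* Put $\boldsymbol x_0^*:=\boldsymbol x_1^*$ and

$$V_t:=\|\boldsymbol x_t\|^2-2\boldsymbol x_t^{\mathsf T}\boldsymbol x_{t-1}^*+R^2 .$$

By Assumption 1, $0\le\|\boldsymbol x_t-\boldsymbol x_{t-1}^*\|^2\le V_t\le4R^2$. By Lemma 1,

$$\begin{aligned}
V_{t+1}&\le\|\boldsymbol x_t-\eta\boldsymbol g_t\|^2-2(\boldsymbol x_t-\eta\boldsymbol g_t)^{\mathsf T}\boldsymbol x_t^*+R^2\\
&=V_t+2\boldsymbol x_t^{\mathsf T}(\boldsymbol x_{t-1}^*-\boldsymbol x_t^*)+2\eta\,\boldsymbol g_t^{\mathsf T}(\boldsymbol x_t^*-\boldsymbol x_t)+\eta^2\|\boldsymbol g_t\|^2 .
\end{aligned}\tag{7}$$

Given $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{t-1}$, the point $\boldsymbol x_t$ is fixed and $\boldsymbol\theta_t\sim\mathcal P_t$. So Assumption 1 (with Cauchy–Schwarz), Assumption 2 (the gradient inequality), and Assumption 3 bound the conditional means of the last three terms, respectively, by

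$$2R\|\boldsymbol x_{t-1}^*-\boldsymbol x_t^*\|,\qquad 2\eta\big(F_t(\boldsymbol x_t^*)-F_t(\boldsymbol x_t)\big),\qquad \eta^2H .$$

Taking expectations in (7) and summing over $t=1,\dots,T$ gives

$$0\le\mathbb E[V_{T+1}]\le4R^2+2R\Delta(T)-2\eta\,\mathrm{Reg}(T)+\eta^2HT,$$

which is (5). ■

The order statement in [1] follows because $\Delta$ is nondecreasing. If $\Delta(T_0)>0$, then $\sqrt{T/\Delta(T)}\le\sqrt{T\Delta(T)}/\Delta(T_0)$ for all $T\ge T_0$, so (6) is $\mathcal O\big(\sqrt{T\Delta(T)}\big)$. If $\Delta(T)=0$, the right side of (1) is undefined, while (5) still applies.

The elementary inequalities used above are the same as in the earlier proofs. The saving is that those proofs need a second stage, after the one-step inequality, to handle the moving optimum.

- In [1, (21)–(25)], the sum is reindexed, the squared distances are expanded a second time, and the sequence $\|\boldsymbol x_t^*\|^2$ is telescoped separately.
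- In [5, Section 4.1], the squared distances are expanded a second time, $\|\boldsymbol x_t\|^2$ is telescoped, the inner products are summed by parts, and three boundary terms are estimated.
- In the difference-of-squares proof, one derives the additional estimate $\|\boldsymbol x-\boldsymbol v\|^2-\|\boldsymbol x-\boldsymbol u\|^2\le4R\|\boldsymbol u-\boldsymbol v\|$ on $\mathcal X$. This doubles the term $R\Delta(T)$ in (5), and the result is weaker than (1) whenever $\Delta(T)>R/2$. The Appendix shows that the factor $4R$ cannot be reduced.

The proof of Theorem 1 has no second stage, because the drift term appears in the same expansion (7) that handles the gradient step. The smaller constant is a by-product. It could also be recovered in [1] by keeping the term $-\|\boldsymbol x_1^*\|^2$ discarded there.

Since (5) holds for every step size, it also covers the situation of [1, Corollary 1], in which only an upper bound on the drift is known.

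*Corollary 1:* Let $\widetilde\Delta(T)\ge\Delta(T)$ be positive, and take $\eta=\sqrt{\widetilde\Delta(T)/T}$. Under Assumptions 1, 2, 3, inequality (6) holds with $\widetilde\Delta(T)$ in place of $\Delta(T)$. In particular, the regret is sublinear if $\widetilde\Delta(T)$ is sublinear and bounded away from zero.

*Proof:* Bound $\Delta(T)$ by $\widetilde\Delta(T)$ in (5) and substitute $\eta$. ■

## III. Tightness Results

This section, which is not needed for the proof, shows that (5) and (6) can hold with equality. We repeat, with alternating signs, the familiar example of a linear cost on an interval. See [9] for earlier uses of that example and for the exact worst-case regret against a fixed comparator.

Fix $\eta>0$ and integers $m\ge1$ and $K\ge2$, and put $T=Km$ and $G=2R/(\eta m)$. Let $\mathcal X=[-R,R]$, $f(x,\theta)=\theta x$, and $x_1=R$. Divide time into $K$ blocks of length $m$. Let $\mathcal P_t$ be the point mass at $G$ in odd blocks and at $-G$ in even blocks. The assumptions hold with $H=G^2$. The optimum is $-R$ in odd blocks and $R$ in even blocks, so $\Delta(T)=2R(K-1)$.

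In each block, the iterate starts at the endpoint opposite to the optimum and crosses the interval in $m$ steps of length $\eta G$. Therefore

$$\mathrm{Reg}(T)=K\sum_{j=1}^m j\eta G^2=\frac{2R^2K}{\eta}+\frac{\eta HT}{2}=\frac{2R^2+R\Delta(T)}{\eta}+\frac{\eta HT}{2},$$

which is equality in (5). The drift does not depend on $\eta$, so we may choose $\eta=\sqrt{\Delta(T)/T}$ at the outset and obtain equality in (6). Thus no constant in either bound can be lowered while the others are kept.

## IV. Conclusion

We have proved the regret bound of [1] under its original assumptions by replacing $\|\boldsymbol u\|^2$ with $R^2$ in the squared distance to the optimum $\boldsymbol u$. The proof uses one expansion and one telescoping sum. The bound it gives is slightly stronger than the original and is attained.

## Appendix: Derivation of the Potential

Let $\mathcal X$ be the ball of radius $R$, and consider potentials of the form

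$$W(\boldsymbol x,\boldsymbol u)=\|\boldsymbol x\|^2-2\boldsymbol x^{\mathsf T}\boldsymbol u+h(\boldsymbol u).$$

All of them react in the same way to the update (3). To obtain the coefficient $R$ in (1) slot by slot, we ask that

$$W(\boldsymbol x,\boldsymbol v)-W(\boldsymbol x,\boldsymbol u)\le2R\|\boldsymbol u-\boldsymbol v\|\quad\text{for all }\boldsymbol x,\boldsymbol u,\boldsymbol v\in\mathcal X. \tag{8}$$

For $\boldsymbol u\ne\boldsymbol v$, the choice $\boldsymbol x=R(\boldsymbol u-\boldsymbol v)/\|\boldsymbol u-\boldsymbol v\|$ reduces (8) to $h(\boldsymbol v)\le h(\boldsymbol u)$. By symmetry, $h$ is constant. The least constant that keeps $W$ nonnegative is $R^2$, as is seen by taking $\boldsymbol x=\boldsymbol u$ on the boundary. This is the potential used in Theorem 1.

For the squared distance, take a unit vector $\boldsymbol e$ and $0<\varepsilon<R$, and set $\boldsymbol x=-R\boldsymbol e$, $\boldsymbol u=(R-\varepsilon)\boldsymbol e$, and $\boldsymbol v=R\boldsymbol e$. The left side of (8) then equals $(4R-\varepsilon)\|\boldsymbol u-\boldsymbol v\|$. Hence the factor $4R$ in the difference-of-squares estimate is the best possible.
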